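# Lager: Betweenness Centrality Approximation with Low-Rank-Aware Guarantees from Empirical Regression

Claude

*Autonomous unpublished manuscript*

We introduce Lager, a sampling algorithm that returns an estimate and an error bound for the Betweenness Centrality (BC) $\mathsf b(w)$ of every vertex $w$. All the bounds hold simultaneously with probability at least $1-\delta$. After $m$ shortest-path searches, the Bavarian algorithm of Cousins, Wohlgemuth, and Riondato certifies an error of order $\sqrt{\mathsf v/m}+1/m$, where $\mathsf v$ is the largest variance of an estimator. After $O(m)$ searches, Lager certifies an error of order

$$\min\left\{\frac{\sqrt{\mathsf b(w)}}{m}+\frac1{m^2},\ \ \frac{\sqrt{\nu(w)}}{m}+\frac1{m^{3/2}}\right\},$$

up to logarithmic factors that do not depend on the graph. Here $\nu(w)$ is the variance of the pair-sampling estimator after each of its spectral components is capped at about $1/m$. The error therefore decays faster than $1/m$ when the spectrum decays polynomially. Error $\varepsilon$ takes $\tilde O(\varepsilon^{-2/3})$ searches on instances of bounded rank, and $\tilde O(\varepsilon^{-8/9})$ on planar graphs with unique shortest paths. A lower bound shows that the dependence on $\nu(w)$, on $\mathsf b(w)$, and on the rank is optimal up to logarithmic factors.

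**Additional Key Words and Phrases:** Concentration bounds, Control variates, Random sampling, Sample complexity

## 1 INTRODUCTION

The BC of a vertex measures how often it lies on a Shortest Path (SP) between two other vertices. The standard exact algorithm runs a search from every vertex [4], so large graphs are handled by sampling. A sampling algorithm is most useful when it also reports how accurate its output is.

Bavarian [9] provides such a report. Its main theorem [9, Thm. 5.1, via Thm. 3.1] bounds the largest error by a quantity computed from the sample. With $m$ samples and largest empirical raw variance $\beta$, this quantity is at least

$$\sqrt{\frac{2\beta\ln(5/\delta)}{m}}+\frac{\ln(5/\delta)}{3m}.$$

No analysis can improve this rate, because the estimates are plain sample means. We change the estimator instead.

Arrange the contributions of all source–target pairs to $\mathsf b(w)$ in a matrix. A forward search gives the exact mean of a row, and a backward search gives the exact mean of a column. Each sampled column is thus a control variate with known expectation. Giving these control variates equal weights cancels the row and column effects. We show that fitting the weights by ridge regression also suppresses every large singular component, and that the remaining error can be certified from the sample.

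*Contributions.*

- Lager returns a sample-dependent bound for each vertex, governed by a spectrally clipped variance (Thm. 5.1). The guarantee holds on every graph, and it need not involve the size or the diameter.
- A progressive version adapts to the spectrum without knowing it. Its number of searches is polynomially smaller than $1/\varepsilon$ on instances of bounded rank, and on graphs with unique SPs that exclude a fixed minor (Coroll. 5.3).
- No algorithm that accesses the graph through searches can improve the dependence on the clipped variance, the centrality, or the rank by more than logarithmic factors (Thm. 5.5).

Three proofs are deferred to App. A.1.

## 2 RELATED WORK

Brandes and Pich [5] sample sources, Riondato and Kornaropoulos [20] sample paths, and Riondato and Upfal [21] sample pairs. Geisberger et al. [10] mix forward and backward searches to reduce the variance of a sample mean. Borassi and Natale [2] add adaptive stopping and bidirectional search.

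Cousins et al. [9] treat the first three estimators together and give a sufficient sample size $O(\varepsilon^{-2}\log(\mathsf{vd}(G)/\delta))$, where $\mathsf{vd}(G)$ is the largest number of vertices on an SP. The strongest later guarantees we know are those of SILVAN [18]. It bounds vertices of different variance separately and replaces the diameter by the average SP length. For a fixed variance, all these bounds decay as $m^{-1/2}$. Recent results on Gaussian and bootstrap approximation [8, 14] sharpen the analysis of sample means, but cannot change that rate.

Several of our tools come from elsewhere. The first stage combines Hoeffding's decomposition [12] with the usual median trick. Learned control variates appear in [17, 19], and our use of ridge regression follows the analysis of kernel quadrature by Bach [1]. Hutch++ [16] similarly removes a low-rank part before sampling, in order to estimate traces. Theorem 4.3 extends, at finite precision, the bounded VC-dimension known for unique SPs [20, Lemma 2]. Lemma 5.4 adapts an argument used for balls in minor-free graphs [7, 13].

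## 3 PRELIMINARIES

### 3.1 Betweenness Centrality

Let $G=(V,E)$ be directed or undirected, with $n$ vertices and positive edge weights. Let $d(s,t)$ be the distance from $s$ to $t$, and $\sigma_{st}$ the number of SPs. The *dependency matrix* of $w$ is

$$M_w(s,t)=\begin{cases}\sigma_{sw}\sigma_{wt}/\sigma_{st}&\text{if } w\notin\{s,t\}\text{ and } d(s,w)+d(w,t)=d(s,t)<\infty,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

This is the fraction of SPs from $s$ to $t$ to which $w$ is internal. We put $\mathsf b(w)=n^{-2}\sum_{s,t}M_w(s,t)$, so that $\sum_w\mathsf b(w)\le\mathsf{vd}(G)$. For the normalization of [9], multiply all estimates and bounds by $n/(n-1)$.

### 3.2 BC Estimation

For a matrix $M$ with entries in $[0,1]$, let $\mu$ be its mean, $r(s)$ the mean of row $s$, and $c(t)$ the mean of column $t$. For any matrix, $\|\cdot\|^2$ denotes the mean of the squared entries.

A *search* is a single-source SP computation in $G$ (forward) or in its reverse (backward). It takes time $O(|E|+n\log n)$ with unit-cost arithmetic. After a forward search from $s$, one linear-time accumulation gives $\sum_t\omega_tM_w(s,t)$ for all $w$, for any given weights $\omega$ [4, 6]. In particular, it gives all row means $r_w(s)$. A backward search from $t$ likewise gives all column means $c_w(t)$. After both searches, (1) gives any $M_w(s,t)$ in constant time.

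Throughout, $m\ge9$ is the sample-size parameter, $L$ satisfies $\ln m\le L\le m/9$, and

$$\lambda=L/m.$$

The letter $C$ denotes absolute constants, which may differ between occurrences.

Write $M(s,t)=\sum_j\alpha_ju_j(s)v_j(t)$ for the singular value decomposition, with the $u_j$ and the $v_j$ orthonormal under the uniform distributions. The *clipped variance* is

$$\nu(M)=\sum_j\min\{\alpha_j^2,\lambda\}=\min_A\left(\|M-A\|^2+\lambda\operatorname{rank}A\right).\tag{2}$$

The second equality is the Eckart–Young theorem. Hence

$$\nu(M)\le\|M\|^2\le\mu\qquad\text{and}\qquad\nu(M)\le\lambda\operatorname{rank}M.\tag{3}$$

We write $\nu(w)=\nu(M_w)$. The unclipped sum $\|M_w\|^2$ is the raw variance of the pair-sampling estimator in [9].

### 3.3 Tail Bounds

**Lemma 3.1** ([15, Thm. 4], applied to both tails). *Take $m$ i.i.d. variables in an interval of length $\ell$, with unbiased sample variance $\hat V$. With probability at least $1-4e^{-L}$, their sample mean is within $\sqrt{2\lambda\hat V}+7\ell L/(3(m-1))$ of their expectation.*

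The next lemma collects two standard facts, derived in App. A.1.

**Lemma 3.2.** *Let $\psi_1,\dots,\psi_m$ be i.i.d. vectors in a Euclidean space. Put $\Sigma=\mathbb E\,\psi_1\psi_1^\top$ and $\hat\Sigma=\frac1m\sum_i\psi_i\psi_i^\top$. Each statement below holds with probability at least $1-e^{-L}$.*

*(a) If $|\psi_i|\le1$, then $\Sigma\preceq2\hat\Sigma+C\lambda I$ and $\hat\Sigma\preceq2\Sigma+C\lambda I$.*

*(b) If $\mathbb E\psi_i=0$, $|\psi_i|\le B$, and $\Sigma\preceq I$, then $\left|\frac1m\sum_i\psi_i\right|^2\le C(\operatorname{tr}\Sigma/m+\lambda+B^2\lambda^2)$.*

## 4 STATISTICAL PROPERTIES OF THE ESTIMATORS

We first study two estimators for the mean of one matrix $M$ with entries in $[0,1]$. All rows and columns are drawn independently and uniformly. Both error bounds leave a margin of $m^{-2}$, which is used in App. A.1.

### 4.1 Equal Weights

Let $R=\lceil8L\rceil$ and $q=\lfloor m/R\rfloor$, so that $8\lambda\le1/q\le18\lambda$. One *trial* draws $q$ rows and $q$ columns and computes

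$$Y=\frac1q\sum_ir(s_i)+\frac1q\sum_jc(t_j)-\frac1{q^2}\sum_{i,j}M(s_i,t_j).$$

Let $\tilde\mu_1$ be the median of $R$ independent trials, truncated to $[0,1]$. Put

$$\varepsilon_1=2\sqrt{\tilde\mu_1}/q+5/q^2.$$

**Lemma 4.1.** *With probability at least $1-e^{-L}$, we have $|\tilde\mu_1-\mu|\le\varepsilon_1-m^{-2}$ and $\varepsilon_1\le C(\lambda\sqrt\mu+\lambda^2)$.*

*Proof.* The matrix $H(s,t)=M(s,t)-r(s)-c(t)+\mu$ is the orthogonal projection of $M$ onto the matrices with zero row and column means. The terms of

$$Y-\mu=-q^{-2}\sum_{i,j}H(s_i,t_j)$$

are therefore centered and uncorrelated, and $\mathbb E(Y-\mu)^2=\|H\|^2/q^2\le\mu/q^2$.

By Chebyshev's inequality, a trial errs by more than $2\sqrt\mu/q$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}\le e^{-L}$.

Otherwise $|\tilde\mu_1-\mu|\le2\sqrt\mu/q$, which implies $|\sqrt{\tilde\mu_1}-\sqrt\mu|\le2/q$. The error is then at most $\varepsilon_1-q^{-2}$, and $\varepsilon_1\le2\sqrt\mu/q+9/q^2$. ∎

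### 4.2 Fitted Weights

Draw columns $t_1,\dots,t_m$ and rows $s_1,\dots,s_{3m}$. For $z\in\mathbb R^m$, define

$$g_z(s)=r(s)-\frac1m\sum_{j=1}^m(1+z_j)\bigl(M(s,t_j)-c(t_j)\bigr).$$

For every $z$, the mean of $g_z$ over all rows is $\mu$. Let $\hat z$ minimize the ridge objective

$$\hat J(z)=\frac1{2m}\sum_{i=1}^m\bigl(g_z(s_i)-g_z(s_{m+i})\bigr)^2+\frac\lambda m|z|^2.$$

Let $\tilde\mu_2$ and $\hat V$ be the sample mean and unbiased sample variance of $g_{\hat z}$ on the held-out rows $s_{2m+1},\dots,s_{3m}$. Put

$$B=3\sqrt\lambda+|\hat z|/\sqrt m,\qquad\varepsilon_2=\sqrt{2\lambda\hat V}+6\lambda B+2/m^2.$$

**Theorem 4.2.** *With probability at least $1-11e^{-L}$,*

$$|\tilde\mu_2-\mu|\le\varepsilon_2-m^{-2}\qquad\text{and}\qquad\varepsilon_2\le C\left(\frac{\sqrt{\nu(M)L}}m+\lambda^{3/2}\right).$$

*Proof.* Give functions on the rows the inner product $\langle f,f'\rangle=\mathbb E_s[f(s)f'(s)]$ and the corresponding norm. Define

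$$\varphi_t(s)=M(s,t)-c(t),\qquad\Phi z=\frac1m\sum_jz_j\varphi_{t_j},\qquad f=\mathbb E_t\varphi_t-\frac1m\sum_j\varphi_{t_j}.$$

Since $\mathbb E_t\varphi_t=r-\mu$, we have $g_z=\mu+f-\Phi z$. Also $|\varphi_t|\le1$ and $|f|\le2$, and both functions have mean zero.

*Truncation.* Call a row $s$ exceptional if $|f(s)|>3\sqrt\lambda$. By Hoeffding's inequality over the columns, each row is exceptional with probability at most $2e^{-4L}$. By Markov's inequality, the fraction of exceptional rows is at most $e^{-3L}$, except with probability $2e^{-L}$. In that case no sampled row is exceptional, except with probability $3me^{-3L}\le e^{-L}$.

Let $f'$ be zero on the exceptional rows and equal to $f$ elsewhere. Put $g'_z=\mu+f'-\Phi z$. On the two events above, $g'_z=g_z$ at all sampled rows, and

$$|\mathbb E_sg'_z-\mu|\le2e^{-3L}\le m^{-2},\qquad\|f-f'\|^2\le4e^{-3L}\le\lambda^2.\tag{4}$$

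*Validity.* Condition on the columns and the first $2m$ rows. This fixes $g'_{\hat z}$, and $|g'_{\hat z}-\mu|\le B$ everywhere by the Cauchy–Schwarz inequality. Apply Lemma 3.1 with $\ell=2B$, noting that $14L/(3(m-1))\le6\lambda$. Together with (4), this proves the first claim.

*The best weights.* Put $\Theta=\nu(M)/m+\lambda^2$, and let

$$\Gamma=\mathbb E_t[\varphi_t\otimes\varphi_t],\qquad\hat\Gamma=\frac1m\sum_j\varphi_{t_j}\otimes\varphi_{t_j}.$$

The function $\varphi_t$ is the projection of column $t$ orthogonally to the constants. Hence the $j$-th largest eigenvalue of $\Gamma$ is at most the $j$-th largest of the $\alpha_j^2$, and

$$\operatorname{tr}\bigl(\Gamma(\Gamma+\lambda I)^{-1}\bigr)\le\nu(M)/\lambda.$$

The vectors $(\Gamma+\lambda I)^{-1/2}(\varphi_{t_j}-\mathbb E_t\varphi_t)$ are centered. They have norm at most $2/\sqrt\lambda$ and covariance at most $\Gamma(\Gamma+\lambda I)^{-1}$. Lemma 3.2(b) gives

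$$\langle f,(\Gamma+\lambda I)^{-1}f\rangle\le C\Theta/\lambda.$$

Lemma 3.2(a) gives $\Gamma+\lambda I\preceq C(\hat\Gamma+\lambda I)$. Since $\Phi\Phi^*=\hat\Gamma/m$, the closed form for the value of a ridge problem yields

$$\min_z\left(\|f-\Phi z\|^2+\frac\lambda m|z|^2\right)=\lambda\langle f,(\hat\Gamma+\lambda I)^{-1}f\rangle\le C\Theta.$$

Define $J(z)=\operatorname{Var}_s(g'_z)+\frac\lambda m|z|^2$. By (4), $\operatorname{Var}_s(g'_z)\le2\|f-\Phi z\|^2+2\lambda^2$. Therefore

$$\min_zJ(z)\le C\Theta.\tag{5}$$

*The fitted weights.* Condition on the columns. For rows $s,s'$, consider the following vectors in $\mathbb R^{m+1}$:

$$\psi(s,s')=\frac13\left(\frac{f'(s)-f'(s')}{3\sqrt\lambda},\ \left(\frac{M(s,t_j)-M(s',t_j)}{\sqrt m}\right)_{j\le m}\right),\qquad\theta_z=3\left(3\sqrt\lambda,\ -\frac z{\sqrt m}\right).$$

Then $|\psi|\le1$ and $\theta_z\cdot\psi(s,s')=g'_z(s)-g'_z(s')$. Also $\lambda|\theta_z|^2=81\lambda^2+9\frac\lambda m|z|^2$.

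Apply Lemma 3.2(a) to the vectors $\psi(s_i,s_{m+i})$. It shows that, simultaneously for all $z$,

$$J(z)\le C\bigl(\hat J(z)+\lambda^2\bigr)\qquad\text{and}\qquad\hat J(z)\le C\bigl(J(z)+\lambda^2\bigr).$$

Because $\hat z$ minimizes $\hat J$, (5) implies $J(\hat z)\le C\Theta$. Thus $\operatorname{Var}_s(g'_{\hat z})\le C\Theta$ and $\lambda B^2\le C\Theta$.

Finally, apply Lemma 3.2(a) in dimension one to $(g'_{\hat z}-\mathbb E_sg'_{\hat z})/(2B)$ on the held-out rows. It gives $\hat V\le C(\operatorname{Var}_s(g'_{\hat z})+\lambda B^2)\le C\Theta$. So $\varepsilon_2\le C\sqrt{\lambda\Theta}$, which is the second claim.

The truncation fails with probability at most $3e^{-L}$. Lemma 3.1 and the four uses of Lemma 3.2 add $8e^{-L}$. ∎

### 4.3 Representative Vertices

A union bound over the vertices costs $\ln n$. The next theorem, proved in App. A.1, avoids this cost.

**Theorem 4.3.** *For any graph, any $N$ pairs $(s_i,t_i)$, and any $\tau\in(0,1/2]$, there is a set of at most $(N/\tau)^C$ representative vertices with the following property. Every $w$ has a representative $w^*$ such that $|M_w(s_i,t_i)-M_{w^*}(s_i,t_i)|\le2\tau$ for all $i$.*

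## 5 THE LAGER ALGORITHM

Lager takes $G$, $m$, and $\delta\in(0,1)$. It may use either

$$L=\ln(12nm/\delta)\qquad\text{or}\qquad L=C_0\ln(m/\delta),\tag{6}$$

where $C_0$ is a sufficiently large absolute constant. The first choice makes every constant in the algorithm explicit. The second does not depend on the graph.

**Algorithm 1: Lager**

1. Draw the samples of Sect. 4.1. Search forward from each sampled row and backward from each sampled column. Compute $(\tilde\mu_1,\varepsilon_1)$ for every $M_w$.
2. Call $w$ *heavy* if its value $\tilde\mu_1$ exceeds $25/q$.
3. Draw the samples of Sect. 4.2 and search from them. Compute $(\tilde\mu_2,\varepsilon_2)$ for every heavy $w$.
4. For each $w$, return as $(\tilde{\mathsf b}(w),\varepsilon_w)$ the computed pair with the smallest error bound.

**Theorem 5.1.** *Let $m\ge9$, let $L$ be as in (6), and suppose $m\ge9L$. Lager performs at most $6m$ searches. With probability at least $1-\delta$, every vertex $w$ satisfies*

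$$|\tilde{\mathsf b}(w)-\mathsf b(w)|\ \le\ \varepsilon_w\ \le\ C\left(\frac{\sqrt{\nu(w)L}}m+\frac Lm\sqrt{\min\left\{\mathsf b(w),\frac Lm\right\}}+\frac{L^2}{m^2}\right).\tag{7}$$

*On the same event, the running time is*

$$O\bigl(m(|E|+n\log n)+m^3\min\{n,\ m\,\mathsf{vd}(G)\}\bigr).$$

The searches dominate the running time when $m^3\mathsf{vd}(G)=O(|E|)$. Step 1 alone always runs within the cost of its searches.

**Lemma 5.2.** *Suppose both estimators are run on every $M_w$. With probability at least $1-\delta$, all $w$ satisfy $|\tilde\mu_i-\mathsf b(w)|\le\varepsilon_i$ for $i=1,2$, together with the upper bounds on $\varepsilon_1$ and $\varepsilon_2$ from Lemma 4.1 and Thm. 4.2.*

For the first choice of $L$, this is a union bound. The second choice is treated in App. A.1.

*Proof of Thm. 5.1.* Steps 1 and 3 use at most $2m$ and $4m$ searches. Assume the event of Lemma 5.2.

If $w$ is not heavy, then $\varepsilon_1\le10q^{-3/2}+5q^{-2}\le C\lambda^{3/2}$. We also have $\varepsilon_1\le C(\lambda\sqrt{\mathsf b(w)}+\lambda^2)$. These two bounds give (7).

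If $w$ is heavy, then $\varepsilon_1\le\frac35\tilde\mu_1$, so $\mathsf b(w)\ge\frac25\tilde\mu_1\ge10/q\ge\lambda$. The minimum in (7) is then $\lambda$, and the bound on $\varepsilon_2$ gives (7).

It also follows that at most $\mathsf{vd}(G)/\lambda\le m\,\mathsf{vd}(G)$ vertices are heavy. Each needs $O(m^2)$ entries from (1) and one linear system of size $m$. Step 1 needs at most two accumulations per search. This proves the time bound. ∎

### 5.1 Progressive Sampling and Sufficient Sample Size

Given a target $\bar\varepsilon\in(0,1)$, run Lager with the second choice of $L$, with $m=2^i$, and with failure probability $\delta/(2i^2)$, for increasing admissible $i$. Stop when $\max_w\varepsilon_w\le\bar\varepsilon$. Below, $\tilde O$ hides powers of $\log(2/(\bar\varepsilon\delta))$.

**Corollary 5.3.** *With probability at least $1-\delta$, all returned estimates have error at most $\bar\varepsilon$, and the total number of searches obeys every applicable bound below.*

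| Assumption | Number of searches |
|---|---|
| None | $\tilde O\bigl(\sqrt{\max_w\mathsf b(w)}/\bar\varepsilon+\bar\varepsilon^{-1/2}\bigr)$ |
| Every $M_w$ has rank at most $\rho$, where $\rho\ge1$ | $\tilde O\bigl(\rho^{1/3}\bar\varepsilon^{-2/3}\bigr)$ |
| Unique SPs and no $K_h$ minor, for fixed $h\ge3$ | $\tilde O\bigl(\bar\varepsilon^{-1+1/(2h-1)}\bigr)$ |

For directed graphs, minors refer to the underlying undirected graph. Planar graphs have $h=5$, giving the exponent $8/9$. The last row rests on the following lemma.

**Lemma 5.4.** *If $G$ has unique SPs and no $K_h$ minor, then $\nu(w)\le Ch\lambda^{1/(h-1)}$ for all $w$.*

*Proof.* The matrix $M_w$ is binary. We claim that its nonzero rows have VC-dimension at most $h-2$. Suppose they shatter $t_1,\dots,t_k$. These vertices are all reachable from $w$. Put $t_0=w$ and

$$D_a(v)=d(v,t_a)-d(w,t_a),\qquad a=0,\dots,k.$$

The triangle inequality gives $D_a\le D_0$. In a nonzero row $s$, and for $a\ge1$, we have $M_w(s,t_a)=0$ exactly when $D_a(s)<D_0(s)$.

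Say that $a$ *beats* $b$ at $v$ if $D_a(v)$ is finite and $(D_a(v),a)$ is lexicographically smaller than $(D_b(v),b)$. Along the SP from $v$ to $t_a$, the value $D_a$ decreases at least as much as $D_b$. So $a$ continues to beat $b$ on that path.

Let $V_a$ be the set of vertices where $a$ beats all other indices. These sets are disjoint. Each nonempty $V_a$ is connected and contains $t_a$. Moreover, $w\in V_0$.

Consider a row $s$ whose only zero among $t_1,\dots,t_k$ is at $t_a$. Then $s\in V_a$, and $0$ beats every index outside $\{0,a\}$ at $s$. The SP from $s$ to $w$ stays in $V_a\cup V_0$, so these two sets are adjacent.

Next consider a row $s$ whose zeros are exactly at $t_a$ and $t_b$. Both indices beat all the others at $s$, and we may assume $s\in V_a$. The SP from $s$ to $t_b$ stays in $V_a\cup V_b$, so these sets are also adjacent. Thus $V_0,\dots,V_k$ form a $K_{k+1}$ minor, proving the claim.

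Haussler's theorem [11] states that a binary family of VC-dimension at most $k$ has a cover of normalized Hamming radius $\tau$ with at most $e(k+1)(2e/\tau)^k$ members. Replace each nonzero row by its nearest member of this cover. By (2),

$$\nu(w)\le\tau+\lambda e(h-1)(2e/\tau)^{h-2}.$$

Take $\tau=2e\lambda^{1/(h-1)}$. If this exceeds $1$, use $\nu(w)\le1$ instead. ∎

*Proof of Coroll. 5.3.* The failure probabilities sum to less than $\delta$. The total number of searches is at most $12$ times the last value of $m$.

Substitute (3) and Lemma 5.4 into (7). Up to powers of $L$, the three cases give bounds

$$\sqrt{\mathsf b(w)}/m+m^{-2},\qquad\sqrt\rho\,m^{-3/2},\qquad m^{-1-1/(2h-2)}.$$

Solving for $m$ proves the result. ∎

### 5.2 A Lower Bound

Consider algorithms that know $V$ and learn about $E$ through adaptive queries. A query names a vertex and a direction. It returns the whole subgraph induced by the vertices reachable in that direction, so it reveals at least as much as a search.

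**Theorem 5.5.** *Let $1\le\rho\le m$ be integers, and let $800/m^2\le\beta\le\rho/m$. For every randomized algorithm making at most $m$ queries, there are arbitrarily large unweighted directed graphs in which all $M_w$ have rank at most $\rho$ and the following holds. With probability at least $1/2$, the algorithm errs by at least $\sqrt\beta/(Cm)$ on some vertex with $\nu(w)\le\mathsf b(w)\le\beta$.*

Taking $\rho=m$ matches the dependence of (7) on $\nu(w)$ and $\mathsf b(w)$, up to powers of $L$. Taking $\beta=\rho/m$ matches the rate $\sqrt\rho\,m^{-3/2}$.

*Proof.* Create $2m$ *sources* and $\lceil10m/\rho\rceil$ *relays*. Give each relay $\rho$ *sinks* of its own. Add an edge from every source to every relay, and from every relay to its sinks. Add every source-to-sink edge, and then delete each of these independently with probability $p=\beta m/(2\rho)\le1/2$.

For an arbitrary $N\ge1$, attach $N-1$ private in-neighbors to each source and $N-1$ private out-neighbors to each sink. Then $12mN\le n\le23mN$. A relay's matrix has at most $\rho$ distinct nonzero columns. Every other matrix has rank at most one.

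For a relay $w$, let $X_w$ count the deleted edges into its sinks. Then $\mathsf b(w)=X_wN^2/n^2$ and $\mathbb EX_w=\beta m^2$. Choose a relay $w$ uniformly, independently of everything else. Markov's inequality gives $\Pr(\mathsf b(w)>\beta)\le1/144$.

A query exposes the random edges of at most one source or one sink. At least $m$ sources therefore remain unexposed. With probability at least $4/5$, so do at least half of the sinks of $w$.

In that case, condition on $w$, the algorithm's random choices, and all answers. Then $X_w$ is a constant plus a binomial variable of variance $v\ge m\rho p/4=\beta m^2/8\ge100$. Each atom of such a variable has mass at most $v^{-1/2}$. So $X_w$ lies within $\sqrt v/20$ of any prescribed number with probability at most $1/5$.

Outside these three exceptional events, $\mathsf b(w)\le\beta$ and the error is at least $\sqrt v/(20\cdot23^2m^2)\ge\sqrt\beta/(Cm)$. Their total probability is below $1/2$. Averaging over the random graph gives a fixed graph with the claimed property. ∎

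## 6 CONCLUSIONS

Lager replaces the variance in Bavarian's guarantee with a clipped variance divided by the sample size, and still certifies its error from the sample. The resulting rate is optimal up to logarithmic factors for algorithms based on searches.

These results are theoretical, and we have not evaluated $C$ or $C_0$. The comparison counts full searches, whereas a truncated bidirectional search can be much cheaper on particular graphs. We leave open whether the regression can be made cheaper, and whether Lemma 5.4 holds without unique SPs.

## REFERENCES

[1] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.

[2] M. Borassi and E. Natale. KADABRA is an adaptive algorithm for betweenness via random approximation. *ACM J. Exp. Algorithmics* 24, 2019.

[3] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 2002.

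[4] U. Brandes. A faster algorithm for betweenness centrality. *J. Math. Sociol.* 25, 2001.

[5] U. Brandes and C. Pich. Centrality estimation in large networks. *Int. J. Bifurcation Chaos* 17, 2007.

[6] U. Brandes. On variants of shortest-path betweenness centrality and their generic computation. *Social Networks* 30, 2008.

[7] V. Chepoi, B. Estellon, and Y. Vaxès. Covering planar graphs with a fixed number of balls. *Discrete Comput. Geom.* 37, 2007.

[8] V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

[9] C. Cousins, C. Wohlgemuth, and M. Riondato. Bavarian: Betweenness centrality approximation with variance-aware Rademacher averages. *ACM TKDD*, 2023. doi:10.1145/3577021.

[10] R. Geisberger, P. Sanders, and D. Schultes. Better approximation of betweenness centrality. *ALENEX*, 2008.

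[11] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.

[12] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[13] H. Le and C. Wulff-Nilsen. VC set systems in minor-free (di)graphs and applications. *SODA*, 2024.

[14] M. E. Lopes and R. Masini. High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.

[15] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[16] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

[17] C. J. Oates, M. Girolami, and N. Chopin. Control functionals for Monte Carlo integration. *JRSS B* 79, 2017.

[18] L. Pellegrina and F. Vandin. SILVAN: Estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds. arXiv:2106.03462.

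[19] F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56, 2019.

[20] M. Riondato and E. M. Kornaropoulos. Fast approximation of betweenness centrality through sampling. *Data Min. Knowl. Discov.* 30, 2016.

[21] M. Riondato and E. Upfal. ABRA: Approximating betweenness centrality in static and dynamic graphs with Rademacher averages. *ACM TKDD* 12, 2018.

[22] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.

[23] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

## A ADDITIONAL MATERIALS

### A.1 Missing Proofs

**Proof of Lemma 3.2.** (a) We use the intrinsic-dimension Bernstein inequality [23, Ch. 7]. Suppose the $X_i$ are independent centered symmetric matrices of operator norm at most $B$. Suppose also that $W\succeq\sum_i\mathbb EX_i^2$ has operator norm $v$. For $t\ge\sqrt v+B/3$, the largest eigenvalue of $\sum_iX_i$ exceeds $t$ with probability at most

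$$4\,\frac{\operatorname{tr}W}v\exp\left(-\frac{t^2/2}{v+Bt/3}\right).$$

Put $\gamma=C_1\lambda$, $y_i=(\Sigma+\gamma I)^{-1/2}\psi_i$, and $X_i=\pm(y_iy_i^\top-\mathbb Ey_iy_i^\top)/m$. We can take $B=1/(\gamma m)$ and $W=B(\mathbb Ey_1y_1^\top+uu^\top)$, for any unit vector $u$. Then $B\le v\le2B$ and $\operatorname{tr}W/v\le m+1$.

Take $t=1/2$. Since $\gamma m=C_1L$ and $L\ge\ln m$, a large $C_1$ makes the two failure probabilities sum to at most $e^{-L}$. Otherwise $\pm(\hat\Sigma-\Sigma)\preceq(\Sigma+\gamma I)/2$, which implies (a).

(b) Write $Z=|\sum_i\psi_i|$ as a supremum over the unit ball. Bousquet's inequality [3] gives

$$Z\le\mathbb EZ+\sqrt{2L(m+2B\,\mathbb EZ)}+BL/3$$

with probability at least $1-e^{-L}$. Now use $\mathbb EZ\le\sqrt{m\operatorname{tr}\Sigma}$. ∎

**Proof of Thm. 4.3.** Take a maximal set $W$ in which any two vertices differ by more than $2\tau$ on some pair. It suffices to bound $|W|$. Remove from $W$ the at most $2N$ endpoints, and assume that $W$ remains nonempty. Ignore pairs with equal endpoints or no path.

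Let $P_i$ be a uniformly random SP from $s_i$ to $t_i$, and put $a_i(w)=\Pr(w\in P_i)$. On $W$, this equals $M_w(s_i,t_i)$. Let $p_i(x,y)$ be the probability that $P_i$ visits $x$ and then $y$, with $p_i(x,x)=a_i(x)$.

Put $\Lambda=\ln(10N|W|/\tau)$. Draw $\lceil\Lambda/\tau\rceil$ independent copies of each $P_i$, for a total of at most $Q=N\lceil\Lambda/\tau\rceil$ paths. Set $\eta=1/(10Q|W|^2)$ and $K=\lceil C\Lambda/\tau^2\rceil$, with $C$ large. We claim that each of the following holds with probability at least $9/10$, for all indices and all $w,x,y\in W$.

1. If $a_i(w)\ge\tau$, some copy of $P_i$ contains $w$.
2. If a copy of $P_i$ visits $x$ and then $y$, possibly with $x=y$, then $p_i(x,y)\ge\eta$.
3. If a copy of $P_j$ visits $x$ and then $y$, and $p_i(x,y)\ge\eta$, then its subpath from $x$ to $y$ splits into at most $K$ intervals on each of which $\ln(a_i/a_j)$ varies by at most $\tau$.

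Properties 1 and 2 follow from union bounds.

*Proof of property 3.* Every vertex $z$ on the subpath lies on an SP for both pairs. Thus $a_i(z)/a_j(z)$ is a constant multiple of

$$\frac{\sigma_{s_iz}}{\sigma_{s_jz}}\cdot\frac{\sigma_{zt_i}}{\sigma_{zt_j}}.\tag{8}$$

Fix $i,j,x,y$, and condition on the copy visiting $x$. Its continuation is a uniform SP from $x$ to $t_j$. Let $X_l$ be the probability of its first $l$ steps under a uniform SP from $x$ to $t_i$, divided by their probability under its own law. This likelihood ratio, stopped at $t_j$, is a nonnegative supermartingale with $X_0=1$.

If the copy reaches $y$, then up to that point $X_l$ is a constant multiple of the second factor in (8). At $y$, it equals $\Pr(y\in P_i\mid x\in P_i)/\Pr(y\in P_j\mid x\in P_j)$, which is at least $\eta$.

Place a mark at $x$. Place a new mark whenever $|\ln(X_l/\xi)|\ge\tau/4$, where $\xi$ is the value at the latest mark. Let $k_l$ count the new marks, put $\kappa=\cosh(\tau/8)$, and define

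$$\Psi_l=\kappa^{k_l}\frac{\xi+X_l}{2\sqrt\xi}=\kappa^{k_l}\sqrt{X_l}\,\cosh\left(\tfrac12\ln(X_l/\xi)\right).$$

Set $\Psi_l=0$ once $X_l=0$. Between marks, $\Psi_l$ is an increasing affine function of $X_l$. Placing a mark cannot increase it. So $\Psi_l$ is a nonnegative supermartingale starting at $1$, and $\Psi_l\ge\kappa^{k_l}\sqrt{X_l}$.

By the maximal inequality, the copy reaches $y$ with at least $K/3$ new marks with probability at most $\kappa^{-K/3}\eta^{-1/2}$. Between marks, the logarithm of the second factor in (8) varies by at most $\tau/2$. The same argument, run backward from $y$, handles the first factor. Since $\ln\kappa\ge\tau^2/C$ and $\ln(1/\eta)=O(\Lambda)$, a union bound over at most $2QN|W|^2$ events proves property 3.

*Counting.* Fix paths with all three properties. For a set $\mathcal J$ of indices, call $U\subseteq W$ *governed by* $\mathcal J$ if:

- $a_j\ge\eta$ on $U$ for every $j\in\mathcal J$; and
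- for each $i$, either $a_i<\tau$ throughout $U$, or $\ln(a_i/a_j)$ varies by at most $\tau$ on $U$ for some $j\in\mathcal J$.

Such a set has at most $K^{|\mathcal J|}$ elements. Indeed, split $[\ln\eta,0]$ into at most $K$ intervals of length at most $\tau$. Suppose two vertices have their values $\ln a_j$ in the same intervals for all $j\in\mathcal J$. Then they differ by at most $2\tau$ in every $a_i$, contradicting the choice of $W$.

First suppose that sampled copies $P$ of $P_j$ and $P'$ of $P_{j'}$ visit a set $U\subseteq W$ in opposite orders. Order $U$ along $P$. For each sampled path $P''$ meeting $U$, consider the first and last elements of $U\cap P''$ in this order. The path $P''$ visits them in the same order as either $P$ or $P'$. Properties 2 and 3 split the interval of $U$ that they span into at most $K$ intervals, with nearly constant ratio to $a_j$ or $a_{j'}$.

Cut $U$ at the ends of all these intervals, for all $P''$. By properties 1 and 2, each of the resulting $O(QK)$ pieces is governed by $\{j,j'\}$. Hence $|U|\le K_1$, where $K_1=O(QK^3)$.

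Now let $U=W\cap P$ for a sampled copy $P$ of $P_j$. For any sampled $P''$, no more than $K_1$ elements of $U\cap P''$ appear in opposite orders on the two paths. By Dilworth's theorem, $U\cap P''$ is a union of at most $K_1$ sets, each visited in the same order by both paths.

Apply properties 2 and 3 to the interval spanned by each such set, and cut as before. This gives $O(QK_1K)$ pieces governed by $\{j\}$. Therefore $|W\cap P|=O(Q^2K^5)$.

By property 1, at most one vertex of $W$ lies on no sampled path. Thus

$$|W|=O(Q^3K^5)=O(N^3\tau^{-13}\Lambda^8).$$

Since $\Lambda^8=O(\sqrt{N|W|/\tau})$, we conclude that $|W|\le(N/\tau)^C$. ∎

**Proof of Lemma 5.2 for $L=C_0\ln(m/\delta)$.** We pass to a random submatrix of polynomial size, and take a union bound over its representatives. This submatrix is used only in the analysis.

*Uniform convergence.* Consider the family of all functions $M_w$ and $|M_w-M_{w'}|$. By Thm. 4.3, on any $N\ge2$ pairs it has a sup-norm cover of radius $1/N$ and size $N^C$. Symmetrization, Massart's lemma, and McDiarmid's inequality [22, Ch. 26] give the following statement for any distribution on pairs.

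> (U) With probability at least $1-N^{-2}$ over $N$ independent pairs, every function in this family has sample mean within $C\sqrt{\ln N/N}$ of its expectation.

Let $\zeta=(\delta/m)^{C_2}$ for a sufficiently large constant $C_2$. Apply (U) and then Thm. 4.3 to a uniform sample of size $\lceil\zeta^{-3}\rceil$. This yields a fixed set $\mathcal N\subseteq V$ of size at most $\zeta^{-C}$. Every $w$ has a $w'\in\mathcal N$ for which $|M_w-M_{w'}|$ has mean at most $\zeta$.

*The submatrix.* Put $N=\lceil\zeta^{-5}\rceil$. Draw independent uniform lists of $N$ sources and $N$ targets, and let $M_w^0$ be the resulting $N\times N$ submatrix. Its positions split into $N$ cyclic diagonals, each of which is an i.i.d. uniform sample of pairs.

Apply (U) to each row, column, and diagonal. Except with probability $3/N$, the following statements hold for all $w$.

- The mean, row means, and column means of $M_w^0$ are within $\zeta$ of the corresponding values for $M_w$.
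- $\|M_w^0-M_{w'}^0\|^2\le2\zeta$.

We next compare clipped variances. For $w'\in\mathcal N$, the minimum in (2) is attained by $A=\sum_{\alpha_j^2>\lambda}\alpha_ju_j\otimes v_j$. Both $\sum_j\alpha_j^2u_j(s)^2$ and $\sum_j\alpha_j^2v_j(t)^2$ are at most $1$. The Cauchy–Schwarz inequality therefore gives $|A(s,t)|\le\lambda^{-1/2}\le\sqrt m$.

Apply Hoeffding's inequality to $(M_{w'}-A)^2\in[0,4m]$ on each diagonal. Passing to a submatrix cannot increase rank. Hence, except with probability $N|\mathcal N|\exp(-N\zeta^2/(8m^2))$, all $w'\in\mathcal N$ satisfy $\nu(M_{w'}^0)\le\nu(M_{w'})+\zeta$.

Equation (2) also implies $\nu(M)\le2\nu(M')+2\|M-M'\|^2$. Using this twice gives

$$\nu(M_w^0)\le4\nu(w)+10\zeta\qquad\text{for all }w.\tag{9}$$

For large $C_2$, the failure probabilities so far sum to at most $\delta/3$.

*The union bound.* Let Lager take its samples from independent uniform positions in the two lists. When these positions are distinct, its samples have their original distribution. This change therefore costs at most $10m^2/N\le\delta/3$ in probability.

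Fix lists with the properties above. Theorem 4.3 gives $(m/\delta)^C$ representatives such that each $M_w^0$ is entrywise within $\zeta$ of some $M_{w^*}^0$. For large $C_0$, Lemma 4.1 and Thm. 4.2 hold for all the representative matrices, except with probability $\delta/3$.

*Stability.* The entries, row means, and column means used by Lager for $w$ differ by at most $2\zeta$ from those of $M_{w^*}^0$. Hence the corresponding values of $\tilde\mu_1$ and $\varepsilon_1$ differ by $O(\sqrt\zeta)$.

For the second estimator, both objectives satisfy $\hat J(0)\le2$, so both minimizers lie in the ball $|z|^2\le2m^2$. On that ball, the objectives differ by at most $m^C\zeta$. Each objective also satisfies

$$\hat J(z)\ge\hat J(\hat z)+m^{-2}|z-\hat z|^2.$$

The minimizers therefore differ by at most $m^C\sqrt\zeta$. The same bound, with a larger $C$, follows for the sampled values of $g_{\hat z}$, and thus for $\tilde\mu_2$, $\sqrt{\hat V}$, and $\varepsilon_2$. These constants do not depend on $C_2$.

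Choose $C_2$ so that all differences in the estimates and error bounds are at most $m^{-2}/4$. The mean of $M_{w^*}^0$ is within $2\zeta\le m^{-2}/4$ of $\mathsf b(w)$. The margins in Lemma 4.1 and Thm. 4.2 now give $|\tilde\mu_i-\mathsf b(w)|\le\varepsilon_i$ for $i=1,2$.

Finally, (9) gives $\nu(M_{w^*}^0)\le C(\nu(w)+\zeta)$. Since $\zeta\le m^{-2}\le\lambda^2$, the upper bounds on $\varepsilon_1$ and $\varepsilon_2$ transfer to $w$ with larger absolute constants. ∎
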